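# A Stein Phenomenon for Gradient Aggregation in a Private Data Marketplace under Price Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a marketplace based on differentially private federated learning, a model requester buys privacy budgets and averages the noisy gradients it receives. For given budgets, inverse-variance weighting (IVW) is the best average. We ask whether it can be improved once data owners set their own prices. We use the three-stage market of Sun et al. with a fixed quality target, uncapped budgets, at least one price-taking owner, and a known positive lower bound on privacy preferences. We compare *regular* aggregation rules (smooth positive demand, sufficient first-order conditions) by their most expensive pure equilibrium. With quadratic costs and tariffs and at most eight price-setting owners, no such rule dominates IVW. With nine or more, an explicit and deliberately noisier rule reaches the same quality at a strictly lower payment, at every equilibrium of every preference profile. For costs and tariffs of degree $k>1$, IVW is dominated exactly when the number of price-setters is at least $4k+1$. In large markets with a non-vanishing supply from price-takers, a dominating rule can also bring prices arbitrarily close to cost on nearly homogeneous profiles in a fixed range.

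**Additional Key Words and Phrases:** Data marketplace, federated learning, differential privacy, Stackelberg game, admissibility

## 1 Introduction

### 1.1 Background

In differentially private federated learning (DPFL), each data owner perturbs its gradient before sharing it. A larger privacy budget means less noise and a larger privacy cost, so budgets can be traded.

Sun et al. [18] proposed a DPFL marketplace with two kinds of sellers. Price-setting owners post quadratic tariffs. The model requester then decides how much to buy from them and offers linear prices to price-taking owners. The gradients are averaged with equal weights.

### 1.2 Motivations and Contributions

When budgets differ, the Gauss–Markov theorem recommends IVW in place of equal weights. IVW meets any quality target at the lowest cost, whatever prices are posted. However, the aggregation rule also shapes the requester's demand, and hence the prices themselves. This raises the following question.

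> *Can the requester, without knowing the price-setters' privacy preferences, announce a statistically worse aggregation rule and pay less whatever those preferences are?*

The answer depends only on the number $n$ of price-setters and the degree $k$ of the costs and tariffs ($k=2$ in [18]). Within the model of Section 3 and its class of regular rules, we prove the following.

- ***Admissibility in Small Markets***: If $n<4k+1$, a rule that is never more expensive than IVW is also never cheaper (Theorem 1).
- ***A Dominating Rule***: If $n\ge 4k+1$, an explicit rule that shifts weight toward the price-takers is strictly cheaper at every equilibrium of every profile (Theorem 2). For $k=2$ the threshold is nine.
- ***Large Savings***: For large $n$ and a proportionate supply from price-takers, a dominating rule can remove almost all markups on nearly homogeneous profiles in a fixed range (Theorem 3). For $k=2$ the payment on these profiles can approach half of the IVW payment (Corollary 1).

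Here is the heuristic behind the threshold. Put $b_w=p_w^{-1/(k-1)}$, where $p_w$ is owner $w$'s price. A rule gives up an amount $H(b)\ge0$ of efficiency. To first order, it induces price cuts that cover this loss when
$$kH\le-\sum_w b_w^2\,\partial_w^2H .$$
A factor $\sqrt{b_w}$ in $H$ contributes $H/4$ to the right side, and $1/4$ is the sharp constant in Hardy's inequality. But $H$ must vanish linearly when one owner prices itself out, so that owner contributes nothing. This leaves the condition $(n-1)/4\ge k$.

### 1.3 Literature Review

*1.3.1 Estimation with Strategic Data Sources.* The closest question is that of Ioannidis and Loiseau [10], who asked whether generalized least squares stays optimal when sources choose their own noise. The journal version by Gast et al. [8] shows that it need not. There the estimate is a public good, there are no prices, and the improvement concerns particular cost functions. Fallah et al. [6] and Xu et al. [19] choose estimators or selection probabilities together with payments, under a prior on privacy costs. Kou et al. [12] use noise-dependent weights as an incentive. We use no prior and compare rules on all profiles at once.

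*1.3.2 Price Competition and Commitment.* Under IVW with $k=2$, the pricing game is the linear supply function game [14]. Its equilibrium is known, and we use it only as a benchmark. A related paid-as-bid game appears in [7]. Condorelli and Szentes [4] showed that a buyer can gain by reshaping its demand before a monopolist sets a price. Jackson and Sonnenschein [11] showed that linking many decisions relaxes incentive constraints under a known prior. Our notion of domination is in the spirit of Börgers et al. [1].

*1.3.3 Admissibility.* Stein [16] proved that the usual estimator of a normal mean is inadmissible from dimension three on. Brown [2] and Stein [17] tied this to diffusions and superharmonic functions. We borrow the idea of turning domination into a differential inequality. To our knowledge, no such threshold was known for a pricing game.

## 2 Preliminaries

### 2.1 Aggregation in DPFL

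We measure budgets in zero-concentrated differential privacy [3]. An owner with budget $x_w$ adds Gaussian noise with variance proportional to $1/x_w$.

An *aggregation rule* maps each budget vector $x\geq0$ to nonnegative weights $a_w(x)$ that sum to one. Up to a constant, the noise variance of the aggregate is
$$\psi(x)=\sum_w a_w(x)^2/x_w ,$$
where $0/0=0$. For equal weights, this is a constant multiple of the quality measure in [18]. By Cauchy–Schwarz, $\psi(x)\ge1/\sum_wx_w$. Equality holds for IVW, which takes $a_w\propto x_w$.

### 2.2 Two Classical Tools

**Lemma 1 (Strong Maximum Principle [9, Theorem 3.5]).** *Let $H\ge0$ be $C^2$ on an open ball. Suppose $\sum_w(c_w\partial_w^2H+c'_w\partial_wH)\le0$, where the coefficients are continuous and $c_w>0$. If $H$ has a zero, then $H\equiv0$.*

**Lemma 2 (Poincaré–Miranda [13]).** *Let $F$ map a closed box in $\mathbb R^n$ continuously to $\mathbb R^n$. If each component $F_w$ is nonnegative on the lower $w$-face and nonpositive on the upper $w$-face, then $F$ has a zero.*

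## 3 System Model

### 3.1 System Overview

There are price-setting owners $w=1,\dots,n$ and a finite nonempty set $\mathcal W^t$ of price-taking owners. The requester knows the price-takers' privacy preferences. Of the price-setters' preferences it knows only a positive lower bound. We scale money so that $\alpha\in(1,\infty)^n$.

We depart from [18] in three ways. The requester commits to an aggregation rule before trading starts. Budgets have no upper or lower limits. The quality target is fixed and normalized to $\psi\le1$, so the requester minimizes its payment.

### 3.2 Data Owner and Model Requester Modeling

Fix $k>1$ and put $r=1/(k-1)$. Every owner has privacy cost $\alpha_wx_w^k$. A price-setter posts $p_w\in(1,\infty)$ and is paid $p_wx_w^k$. A price-taker $i$ is offered a price $p_i$ and is paid $p_ix_i$.

### 3.3 The Game

After the rule is announced, play proceeds as in [18].

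- Stage I: The price-setters choose $p=(p_1,\dots,p_n)$ simultaneously.
- Stage II: The requester chooses their budgets and the price-takers' prices, to meet $\psi\le1$ at the least payment $C(p)$.
- Stage III: The price-takers choose their budgets.

An *equilibrium* is a pure Nash equilibrium of Stage I, given optimal play afterwards.

**Definition 1 (Regular Rule).** *A rule is regular if:*

- *(R1) the Stage II minimum is attained for every $p\in(1,\infty)^n$, and $C$ is $C^2$ with positive partial derivatives;*
- *(R2) for every $\alpha$ and $p_{-w}$, any stationary point of owner $w$'s payoff in $p_w$ is a best response.*

Condition (R2) is what justifies finding best responses by gradient steps, as is done in [18].

**Definition 2 (Domination).** *Let $P(\alpha)$ be the supremum of $C(p)$ over the equilibria at $\alpha$, with $P(\alpha)=\infty$ if there is none. Write $C^\circ$ and $P^\circ$ for IVW. A rule dominates IVW if $P\le P^\circ$ on $(1,\infty)^n$, with strict inequality somewhere.*

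## 4 Three-Stage Game Formulation

### 4.1 Stage III (Price-taking Data Owners)

Price-taker $i$ supplies the $x_i$ that solves $p_i=k\alpha_ix_i^{k-1}$, and so receives $k\alpha_ix_i^k$. Put
$$b_0=\sum_{i\in\mathcal W^t}(k\alpha_i)^{-r}.$$
By Hölder's inequality, the least cost of a total budget $X_0$ from the price-takers is $b_0^{1-k}X_0^k$.

### 4.2 Stage II (Model Requester)

The requester's cost is
$$C(p)=\min\Big\{\sum_{i\in\mathcal W^t}k\alpha_ix_i^k+\sum_{w=1}^np_wx_w^k:\ \psi(x)\le1\Big\}.$$
This function is concave. Under (R1), every minimizer has $x_w^k=\partial C/\partial p_w$.

We change variables to $b_w=p_w^{-r}$ and $\beta_w=\alpha_w^{-r}$, so that $b,\beta\in Q=(0,1)^n$. Define
$$B=b_0+\sum_{w=1}^nb_w,\qquad G=C^{-r},\qquad H=B-G,\qquad z_w=b_w/G .$$
Hölder's inequality gives $C^\circ=B^{1-k}$. Every rule has $C\ge C^\circ$, so $H\ge0$.

Subscripts $v,w\geq1$ on $G,H,h,U,\Phi,\theta$ denote partial derivatives in $b$. We write $D_w=b_w\,\partial/\partial b_w$. Sums over $w$ run from $1$ to $n$ unless stated otherwise.

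### 4.3 Stage I (Price-setting Data Owners)

Owner $w$ earns $(p_w-\alpha_w)\,\partial C/\partial p_w$. Define
$$u_w=D_w\log G_w-kz_wG_w,\qquad \tau_w=u_w+kz_w=-\frac{b_wH_{ww}}{1-H_w}+kz_wH_w. \tag{1}$$
For $u>-1$ let $g(u)=\big(\frac{1+u}{k+u}\big)^r$. This function increases from $0$ to $1$, and $(\log g)'=\frac1{(1+u)(k+u)}$.

**Lemma 3.** *Under a regular rule, $b$ is an equilibrium at $\beta$ if and only if $u_w>-1$ and $b_w=\beta_wg(u_w)$ for all $w$. Moreover, a rule satisfying (R1) is regular if $G$ is $C^3$ and*
$$(1+u_w)(k+u_w)>D_wu_w\quad\text{wherever }u_w>-1. \tag{2}$$

*Proof.* We have $\partial C/\partial p_w=z_w^kG_w$. Its elasticity in $p_w$ is $\eta_w=r(k+u_w)$, which is nonnegative by concavity. The derivative of the payoff is
$$z_w^kG_w\,[1-\eta_w(1-\alpha_w/p_w)].$$
It vanishes exactly when $u_w>-1$ and $\alpha_w=\hat\alpha_w$, where $\hat\alpha_w=p_w\frac{1+u_w}{k+u_w}$. This gives the first claim.

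Near such a point the derivative has the sign of $\alpha_w-\hat\alpha_w$, and
$$\frac{\partial\hat\alpha_w}{\partial p_w}=\frac{(1+u_w)(k+u_w)-D_wu_w}{(k+u_w)^2}.$$
Under (2), the derivative therefore passes from positive to negative at each of its zeros. So it has at most one zero, and that zero is the global maximum. □

Let $f(s)=s/g(-ks)$, an increasing bijection from $[0,1/k)$ onto $[0,\infty)$.

**Lemma 4 (The Benchmark; cf. [14]).** *IVW is regular and has a unique equilibrium. It is $b_w=B^*f^{-1}(\beta_w/B^*)$, where $B^*>b_0$ is the unique solution of*
$$b_0/B^*+\sum_wf^{-1}(\beta_w/B^*)=1. \tag{3}$$
*Its payment is $P^\circ(\alpha)=(B^*)^{1-k}$, and its prices satisfy $p_w>k\alpha_w$.*

*Proof.* Put $s_w=b_w/B$. Then $u_w=-ks_w$, and
$$(1+u_w)(k+u_w)-D_wu_w=k(1-s_w)(1-(k-1)s_w). \tag{4}$$
This is positive for $s_w\le1/k$, so IVW is regular. The equilibrium condition reads $\beta_w/B=f(s_w)$. The left side of (3) decreases from $\infty$ to $0$ as $B^*$ grows. Finally, $g(-ks_w)<g(0)=k^{-r}$. □

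For $z>0$ and $\tau>kz-1$, define $\Psi(z,\tau)$ by
$$f\big(z(1-\Psi)\big)=z/g(\tau-kz).$$

**Lemma 5 (Comparison with IVW).** *An equilibrium $b$ of a regular rule costs at most $P^\circ(\alpha)$ if and only if*
$$H\le\sum_wb_w\Psi(z_w,\tau_w). \tag{5}$$
*The same holds with both inequalities strict. Furthermore:*

- *(a) $\Psi$ is smooth, $\partial_\tau\Psi>0$, and $\Psi(z,0)=0$ for $z<1/k$;*
- *(b) there is $q_0\in(0,1)$ with $\Psi\le q_0$ whenever $z\le1$;*
- *(c) $k\Psi=(1+o(1))\tau$ as $(z,\tau)\to(0,0)$;*
- *(d) $k\Psi\ge\tau-4\tau^2$ whenever $\tau\ge0$.*

*Proof.* By Lemma 3, $f^{-1}(\beta_w/G)=z_w(1-\Psi(z_w,\tau_w))$. By (3), $G\ge B^*$ holds exactly when $b_0/G+\sum_wf^{-1}(\beta_w/G)\le1$. Multiplying by $G$ gives (5).

Part (a) is immediate. For (b), $g<1$ gives $1-\Psi\ge f^{-1}(z)/z$, which is bounded below on $(0,1]$ by a positive constant.

Put $s=z(1-\Psi)$. Then $1-\Psi=g(-ks)/g(\tau-kz)$. By the mean value theorem, there is $y$ between $-ks$ and $\tau-kz$ with
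$$\tau=kz\Psi+(1+y)(k+y)\log\frac1{1-\Psi}.$$
As $(z,\tau)\to(0,0)$, all of $s$, $y$ and $\Psi$ tend to zero, which gives (c).

If $\tau\ge0$, then $s\le z$. So $\Psi\ge0$ and $y\le\tau-kz$. Hence
$$\tau\le\big[kz+(1+\tau-kz)(k+\tau)\big]\frac{\Psi}{1-\Psi}\le(1+\tau)(k+\tau)\frac\Psi{1-\Psi}.$$
For $\tau\le1$ this yields $k\Psi\ge\tau/(1+4\tau)\geq\tau-4\tau^2$. For $\tau>1$, (d) is trivial. □

## 5 Equilibrium Analysis

### 5.1 Admissibility below the Threshold

**Theorem 1.** *Let $n<4k+1$. If a regular rule has $P(\alpha)\le P^\circ(\alpha)$ for all $\alpha\in(1,\infty)^n$, then $P=P^\circ$.*

Fix such a rule. We do not assume that it is symmetric or close to IVW. Let $\mathcal E\subset Q$ be the set of points that are an equilibrium for some $\beta$. By Lemma 3,
$$\mathcal E=\{b:\ u_w>-1,\ b_w<g(u_w)\text{ for all }w\},$$
which is open. Inequality (5) holds on $\mathcal E$.

**Lemma 6.** *We have $G>b_0$ on $Q$. For some $\delta_0>0$, the cube $Q_0=(0,\delta_0)^n$ lies in $\mathcal E$, and $z_w<1/k$ on $Q_0$.*

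*Proof.* Every $\beta\in Q$ has an equilibrium $b$, and $b_w<\beta_w$ for all $w$. Since $G$ is increasing, $G(\beta)\ge G(b)\ge B^*>b_0$. This also shows that $\mathcal E$ meets every cube $(0,\delta_0)^n$.

Choose $\delta_0$ so that $n\delta_0/b_0<1/k$ and $(b_0+n\delta_0)f(n\delta_0/b_0)\le1/2$. If $b\in Q_0$ is an equilibrium at $\beta$, then $B^*\le G(b)\le b_0+n\delta_0$. By (3), $\beta_w\le1/2$ for all $w$. Thus $\mathcal E\cap Q_0$ is cut out of $Q_0$ by the closed conditions $u_w\ge g^{-1}(2b_w)$. It is nonempty, open and closed in $Q_0$, so it equals $Q_0$. □

**Lemma 7.** *If $H$ has a zero in $Q_0$, then $P=P^\circ$.*

*Proof.* Let $\mathcal E'$ be the part of $\mathcal E$ where all $z_w<1/k$. On $\mathcal E'$, Lemma 5(a) gives $\Psi(z_w,\tau_w)=c_w\tau_w$ with $c_w$ positive and continuous. By (1) and (5),
$$\sum_wc_wb_w\Big(\frac{b_w}{G_w}H_{ww}-kz_wH_w\Big)\le-H\le0 .$$
By Lemma 1, $H$ vanishes near each of its zeros in $\mathcal E'$. In particular $H\equiv0$ on $Q_0$.

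Let $\Omega$ be the set of all IVW equilibria. It is open and meets $Q_0$. It is connected, being a continuous image of $Q$. Let $Z$ be the set of points of $\Omega$ near which $H$ vanishes identically. At a limit point of $Z$ in $\Omega$, the function $H$ and its first two derivatives vanish. That point then lies in $\mathcal E'$, and hence in $Z$. So $Z=\Omega$.

By Lemma 3, each IVW equilibrium is therefore an equilibrium of the rule, with the same payment. Thus $P\ge P^\circ$. □

It remains to rule out $H>0$ on $Q_0$. We do this by removing the price-setters one at a time. For $0\le j\le n$, let
$$H^j(b_1,\dots,b_j)=\lim_{t\downarrow0}H(b_1,\dots,b_j,t,\dots,t).$$
The corresponding costs are concave in $(p_1,\dots,p_j)$, monotone in $t$, and bounded by $b_0^{1-k}$. So the limit exists, is continuous, and is locally uniform. Since $b_0<G\le B$ and $G$ is increasing,
$$H^0=0,\qquad 0\le H^j\le H^{j-1}+b_j. \tag{6}$$

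The functions $H^j$ need not be smooth, so we use test functions, as in the theory of viscosity solutions [5]. A smooth $\Phi$ *touches* $H^j$ at $b$ if $\Phi\le H^j$ near $b$, with equality at $b$. Fix $q_0<q_1<q_2<1$, and fix $\varepsilon\in(0,1/8]$ with
$$(n-1)/4+3n\varepsilon<k. \tag{7}$$

**Lemma 8.** *There is $\delta\in(0,\delta_0)$ with the following property. Let $\Phi$ touch $H^j$ at $b\in(0,\delta)^j$. Let $J$ be any set of indices $w\le j$ with $|\Phi_w|\le q_2$ and $b_w|\Phi_{ww}|\le\delta$ at $b$. Then, at $b$,*
$$k\Phi\le\sum_{w\in J}\Big(-\frac{b_w^2\Phi_{ww}}{1-\Phi_w}+\varepsilon b_w^2|\Phi_{ww}|+\varepsilon b_w|\Phi_w|\Big)+kq_0\sum_{w\le j,\,w\notin J}b_w. \tag{8}$$

*Proof.* Subtract $|\cdot-b|^4$ from $\Phi$ to make the contact strict. Then $H(\cdot,t,\dots,t)-\Phi$ has local minimizers that converge to $b$ as $t\downarrow0$. At these points $H_w=\Phi_w$ and $H_{ww}\ge\Phi_{ww}$ for $w\le j$. So, for $w\in J$,
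$$\tau_w\le-\frac{b_w\Phi_{ww}}{1-\Phi_w}+kz_w\Phi_w .$$
Both $z_w$ and the right side are $O(\delta)$. In (5), bound the terms with $w\in J$ by Lemma 5(a) and (c), and all other terms by Lemma 5(b). For small $\delta$, letting $t\downarrow0$ gives (8). □

*Proof of Theorem 1.* By Lemma 7 we may suppose that $H^n=H>0$ on $Q_0$. We show, for $1\le j\le n$, that if $H^j>0$ on a cube $(0,\delta_j)^j$ with $\delta_j\le\delta$, then $H^{j-1}>0$ on a cube $(0,\delta_{j-1})^{j-1}$. This ends in $H^0>0$, which contradicts (6). Write $b=(b',b_j)$.

**Step 1.** *There is $\delta'>0$ such that, for each compact $K\subset(0,\delta')^{j-1}$, we have $H^j>q_1b_j$ whenever $b'\in K$ and $b_j$ is small enough.*

Choose $\omega\in(0,1/6]$ so small that
$$q_1(1+4\omega)\le q_2,\quad 4\omega+12\omega^2\le\delta,\quad \omega\le(1-q_2)\varepsilon,\quad 4\omega^2\le\varepsilon .$$
We use two profiles.

- Let $\chi(y)=\chi_0e^{y/2}\cos^2(\omega y+\omega_0)$ on one arch of the cosine. Choose $\chi_0$ and $\omega_0$ so that its maximum is $\chi(0)=1$. Its support lies in $(-\pi/\omega,\pi/\omega)$.
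- Let $\gamma(y)=2e^{-\omega y}-e^{-2\omega y}$ for $y\ge-(\log2)/\omega$. Then $0\le\gamma\le\gamma(0)=1$, $|\gamma'|\le4\omega$ and $|\gamma''|\le12\omega^2$.

Put $\delta'=\delta_je^{-\pi/\omega}$. If the claim fails, there is a sequence of points $\bar b$ with $\bar b'\in K$, $\bar b_j\to0$ and $H^j(\bar b)\le q_1\bar b_j$. For each of them define
$$\phi(b)=\gamma\big(\log(b_j/\bar b_j)\big)\prod_{w<j}\chi\big(\log(b_w/\bar b_w)\big).$$
Minimize $H^j/(b_j\phi)$ over the region where $\phi>0$ and $b_j\le\delta_j/2$. The minimum $\ell\in(0,q_1]$ is attained at some point $b$.

Along the sequence, $b'$ stays in a fixed compact subset of $(0,\delta_j)^{j-1}$, and $\phi\le2(\bar b_j/b_j)^\omega$. Since $H^j$ is positive and continuous, $\ell\leq q_1$ forces $b_j\to0$. So $b$ is eventually an interior point, and $\Phi=\ell b_j\phi$ touches $H^j$ there.

For $w<j$, both $\Phi_w$ and $b_w\Phi_{ww}$ tend to zero. Also $|\Phi_j|\le q_1(1+4\omega)\le q_2$ and $b_j|\Phi_{jj}|\le\delta$. We may therefore take $J=\{1,\dots,j\}$ in (8). We divide (8) by $\Phi>0$ and bound each term.

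For $w<j$, put $T=\omega\tan(\omega\log(b_w/\bar b_w)+\omega_0)$. Then
$$b_w\Phi_w/\Phi=\tfrac12-2T,\qquad b_w^2\Phi_{ww}/\Phi=-\tfrac14-2\omega^2+2T^2 .$$
Since $1-\Phi_w\le2$ and $2|T|\le1+T^2$, the $w$-th term is at most
$$\frac{1/4+2\omega^2}{1-\Phi_w}+2\varepsilon-(1-3\varepsilon)T^2 .$$
This is eventually at most $1/4+3\varepsilon$.

For $w=j$, put $E=\omega e^{-2\omega y}/\gamma(y)\ge0$ with $y=\log(b_j/\bar b_j)$. Then
$$b_j\Phi_j/\Phi=1-\omega+E,\qquad b_j^2\Phi_{jj}/\Phi=-\omega(1-\omega)+(1-3\omega)E .$$
So the $j$-th term is at most
$$\frac\omega{1-q_2}+\varepsilon-\Big(\frac{1-3\omega}2-2\varepsilon\Big)E\le2\varepsilon .$$
Altogether $k\le(j-1)/4+3j\varepsilon$, which contradicts (7).

**Step 2.** Fix $L\ge1$ with $9n/L<k(q_1-q_0)$, and put $\delta_{j-1}=\delta'e^{-L}$. Suppose that $H^{j-1}(\bar b')=0$ for some $\bar b'\in(0,\delta_{j-1})^{j-1}$. Take $\bar b_j$ very small, and let
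$$N(b)=L^{-2}\sum_{w\le j}\log^2(b_w/\bar b_w).$$
By Step 1, $H^j/b_j>q_1$ on $\{N\le1\}$. By (6), $H^j/b_j\le1$ at $\bar b$. Hence $H^j/b_j+N$ attains its minimum $\ell$ over $\{N\le1\}$ at an interior point $b$. The function $\Phi=b_j(\ell-N)$ touches $H^j$ there.

For $w<j$ we have $|b_w\Phi_w|\le2b_j/L$ and $|b_w^2\Phi_{ww}|\le4b_j/L$. For small $\bar b_j$ we may thus take $J=\{1,\dots,j-1\}$, with $|\Phi_w|\le1/2$ for $w\in J$. Then (8) gives $kq_1b_j\le9nb_j/L+kq_0b_j$. This contradicts the choice of $L$. □

### 5.2 A Dominating Rule above the Threshold

Let $X_0$ and $X_1$ be the total budgets of the price-takers and the price-setters, and let $X=X_0+X_1$. A *shrinkage rule* forms the IVW average within each group and gives the price-takers' average a weight $\lambda(x)\in[X_0/X,1]$. IVW itself is $\lambda=X_0/X$.

We first show how to recover such a rule from its cost function, in the manner of Shephard's duality [15].

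**Lemma 9 (Implementation).** *Let $G\ge b_0$ be $C^2$ on $Q$, let $H=B-G$, and define $G_0$ by $\sum_{w=0}^nb_wG_w=G$. Suppose that $G_0,\dots,G_n>0$ and that, for all $\xi\in\mathbb R^n$,*
$$\sum_{w=0}^nb_w(1-G_w)^2\le H, \tag{9}$$
$$\sum_{v,w}G_{vw}b_vb_w\xi_v\xi_w\ge-\frac{kb_0G_0}G\sum_wb_wG_w\xi_w^2. \tag{10}$$
*Then $C=G^{1-k}$ is the cost function of a shrinkage rule that satisfies (R1).*

*Proof.* Along the line with direction $(p_w\xi_w)_w$, the second derivative of $C$ is $(1-k)r^2G^{-k}$ times
$$k\sum_wb_wG_w\xi_w^2+\sum_{v,w}G_{vw}b_vb_w\xi_v\xi_w-\frac kG\Big(\sum_wb_wG_w\xi_w\Big)^2 .$$
By Cauchy–Schwarz and (10), this expression is nonnegative. So $C$ is concave.

Define
$$M(x)=\Big(b_0^{k-1}\sup_{p\in(1,\infty)^n}\big[C(p)-\textstyle\sum_wp_wx_w^k\big]_+\Big)^{1/k},\qquad \Pi=\min\{X,\ X_0+1-M\}.$$
Since $G\ge b_0$, we have $M\le1$, so $X_0\le\Pi\le X$. If $X_0>0$, the rule uses
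$$\lambda=\frac{X_0}X+\sqrt{\frac{X_0X_1}X\Big(\frac1\Pi-\frac1X\Big)}\ \le1,$$
which gives $\psi=1/\Pi$. If $X_0=0$, it puts all weight on a price-taker, so $\psi=\infty$. Every feasible purchase has $X_0\ge M$, and therefore costs at least $C(p)$.

Conversely, given $p$, buy $x_w=z_wG_w^{1/k}$ from each price-setter. Buy the total $X_0=z_0G_0^{1/k}$ from the price-takers at least cost, where $z_0=b_0/G$. As a function of the prices, the cost of this purchase is the tangent plane of $C$ at $p$. By concavity, $X_0=M$.

The numbers $z_wG_w$, for $0\le w\le n$, form a probability vector. Condition (9) is equivalent to $\sum_{w=0}^nz_wG_w^2\le1$. Jensen's inequality gives
$$X=\sum_{w=0}^n(z_wG_w)\,G_w^{1/k-1}\ge\Big(\sum_{w=0}^nz_wG_w^2\Big)^{1/k-1}\ge1 .$$
So $\Pi=1$. The purchase is feasible and costs $C(p)$. □

Now let $n\ge4k+1$, so that $m=\lceil4k\rceil+1\le n$. For each set $I$ of $m$ price-setters, define
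$$h^I=\Big(\frac{\prod_{w\in I}b_w}{\sum_{w\in I}1/b_w}\Big)^{1/2},\qquad \pi_w=\frac{1/b_w}{\sum_{v\in I}1/b_v}\quad(w\in I).$$
With $\mathbb E$ the average over all such sets $I$, put
$$h=n\,\mathbb E\,h^I,\qquad \Delta=n\,\mathbb E\Big[h^I\sum_{w\in I}\pi_w(1-\pi_w)\Big]>0,\qquad \mu_w=-b_wh_{ww}.$$

Fix $\Lambda\ge n/b_0$. Implied constants below depend only on $k$ and $\Lambda$. A function is $O_j(\varepsilon)$ if it and all its derivatives $D_{v_1}\cdots D_{v_i}$ with $i\le j$ are $O(\varepsilon)$.

**Lemma 10.** *On $Q$, the following hold.*

- *(a) $\Delta\le h\le\sum_wb_w$, $\ 0\le h_w=O_2(1)$, $\ \sum_wb_wh_w=\frac{m+1}2h$, and $\sum_{v,w}h_{vw}b_vb_w\xi_v\xi_w=O(\sum_wb_w\xi_w^2)$.*
- *(b) $\mu_w\ge0$, $\ \sum_wb_w\mu_w\ge kh+\frac34\Delta$, and $\sum_wb_w\mu_w^2\le m^{3/2}\Delta$.*

*Proof.* For $v,w\in I$ we have
$$h^I\le b_w,\qquad D_wh^I=h^I\,\frac{1+\pi_w}2,\qquad D_v\pi_w=-\pi_w(\mathbf 1_{v=w}-\pi_v).$$
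So every iterated $D$-derivative of $h^I$ is $h^I$ times a polynomial in $\pi$. In particular $b_vb_wh^I_{vw}=O(\sqrt{b_vb_w})$. Each owner lies in a fraction $m/n$ of the sets $I$, and (a) follows.

Next,
$$-b_w^2h^I_{ww}=\tfrac14h^I(1-\pi_w)(1+3\pi_w).$$
The sum of these over $w\in I$ is $h^I\big[\frac{m-1}4+\frac34\sum_{w\in I}\pi_w(1-\pi_w)\big]$. Since $(m-1)/4\ge k$, the first two claims of (b) follow.

Finally, $h^I/b_w=\pi_w\big(\sum_{v\in I}\prod_{i\in I\setminus\{v\}}b_i\big)^{1/2}\le\sqrt m\,\pi_w$. Hence $b_w(b_wh^I_{ww})^2\le\sqrt m\,h^I\pi_w(1-\pi_w)$. The number $\mu_w$ is $m$ times the average of $-b_wh^I_{ww}$ over the sets $I\ni w$. Jensen's inequality gives the last claim. □

**Theorem 2.** *Let $n\ge4k+1$ and $\Lambda\ge n/b_0$. For every sufficiently small $\varepsilon>0$, depending only on $k$ and $\Lambda$, the function*
$$G=B-\varepsilon h$$
*is induced by a regular shrinkage rule. For every $\alpha\in(1,\infty)^n$, this rule has an equilibrium and $P(\alpha)<P^\circ(\alpha)$.*

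*Proof.* **Implementation.** By Lemma 10(a), $G\ge b_0$ and $G_w=1+O_2(\varepsilon)$. Also $G_0=1+\frac{m-1}2\varepsilon h/b_0=1+O(\varepsilon)$. The left side of (9) is $O(\varepsilon^2h)$, while the right side is $\varepsilon h$. The left side of (10) is $O(\varepsilon\sum_wb_w\xi_w^2)$, while $b_0/G\ge1/(1+\Lambda)$. So Lemma 9 applies.

**Regularity.** With $s_w=b_w/B$, we have $u_w=-ks_w+O_1(\varepsilon)$. Thus (4) holds up to an error $O(\varepsilon)$. Where $u_w>-1$ we have $s_w\le1/k+O(\varepsilon)$, so the right side of (4) is at least $(k-1)/k-O(\varepsilon)$. This proves (2).

**Existence.** Owner $w$'s marginal payoff is positive for $p_w\le\alpha_w$. For large $p_w$, uniformly in the other prices, $u_w\ge-1/2$ and so $\eta_w\ge r(k-1/2)>1$. The marginal payoff is therefore negative for all $p_w\ge\bar p$, for some $\bar p$. Lemma 2 gives a stationary profile in $\prod_w[\alpha_w,\bar p]$, which is an equilibrium by (R2). All equilibria lie in this box, so they form a compact set.

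**Domination.** By (1),
$$\tau_w=\frac{\varepsilon\mu_w}{1-\varepsilon h_w}+k\varepsilon z_wh_w\in[\varepsilon\mu_w,\,1/8].$$
The function $\tau-4\tau^2$ is increasing on $[0,1/8]$. At any equilibrium, Lemmas 5(d) and 10(b) give
$$k\sum_wb_w\Psi(z_w,\tau_w)-kH\ \ge\ \varepsilon\Delta\Big(\frac34-4\varepsilon m^{3/2}\Big)>0 .$$
By Lemma 5, every equilibrium costs strictly less than $P^\circ(\alpha)$. Compactness gives $P(\alpha)<P^\circ(\alpha)$. □

Theorems 1 and 2 together show that *a regular rule dominates IVW if and only if $n\ge4k+1$*.

## 6 Size of the Savings

The rule of Theorem 2 is a small perturbation of IVW. We now use its slack to support a much larger change. No rule can cost less than $C^\circ(\alpha)$, the IVW payment when the price-setters charge exactly their costs.

**Theorem 3.** *Fix $k>1$, $\Lambda>0$, $A>1$ and $\zeta\in(0,1)$. There are $n_0$ and $\iota>0$ such that, whenever $n\ge n_0$ and $b_0\ge n/\Lambda$, some regular shrinkage rule has both of the following properties.*

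- *(a) For every $\alpha\in(1,\infty)^n$, an equilibrium exists and $P(\alpha)<P^\circ(\alpha)$.*
- *(b) If $\max_w\alpha_w\le A$ and $\max_w\alpha_w\le(1+\iota)\min_w\alpha_w$, then every equilibrium has $p_w\le(1+\zeta)\alpha_w$ for all $w$, and $P(\alpha)\le(1+\zeta)C^\circ(\alpha)$.*

*Proof.* **Construction.** Put $t_0=A^{-r}g(0)/4$ and $\Theta=(k-1)/(\zeta t_0)$. Implied constants may now also depend on $A$ and $\zeta$. Take $\varepsilon$ small, and set
$$\sigma=\varepsilon^2,\qquad \nu=\sigma^2e^{-2/\sigma},\qquad n_0=\max\{m,\lceil1/\nu\rceil\}.$$
Define
$$t=\frac1n\sum_wb_w,\qquad d_w=b_w-t,\qquad V=\sum_wd_w^2,\qquad \rho^2=\nu n+V .$$
Fix a smooth $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let
$$\theta(b)=\Theta\,\kappa\Big(\sigma\log\frac{\rho^2}{\nu n}\Big)\big(1-\kappa(t/t_0)\big),\qquad F(\vartheta,b)=\sum_w\int_0^{d_w}(e^{\vartheta y}-1)\,dy .$$
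For $\vartheta\geq0$, $F$ is nonnegative and convex in $b$. We take
$$U(b)=F(\theta(b),b),\qquad G=B-\varepsilon h+U\ \ge b_0 .$$
The functions $\theta$ and $U$ vanish outside the relatively closed set $S=\{t\ge t_0,\ \rho^2\le\sigma^2n\}$. Off $S$, the pointwise checks in the proof of Theorem 2 apply unchanged. So we work on $S$, where $1\le\rho^2\le\sigma^2n$ and $\sum_w|d_w|\le\sigma n$.

**Estimates.** Differentiating the definitions gives the following bounds.

- The partial derivatives of $\theta$ of orders one to three are $O(\sigma/\rho^2)$. In Euclidean and operator norm, $\|\nabla\theta\|=O(\sigma/\rho)$ and $\|\nabla^2\theta\|=O(\sigma/\rho^2)$.
- For $0\le\vartheta\le\Theta$, the function $F$ and its partial derivatives up to order three are $O(\rho^2)$. Also $\|\nabla_b\partial_\vartheta F\|=O(\rho)$.

Convexity of $F$ and the chain rule then give $\nabla^2U\succeq-O(\sigma)\,\mathrm{Id}$. Since $\sum_wd_w=0$,
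$$U_w=e^{\theta d_w}-1-\theta U/n+\theta_w\,\partial_\vartheta F=e^{\theta d_w}-1+O_2(\sigma).$$
We also have $D_v(\theta d_w)=\theta b_w\mathbf 1_{v=w}+O_1(\sigma)$ and $z_w=O_1(1/n)$. Therefore
$$G_w=e^{\theta d_w}-\varepsilon h_w+O_2(\sigma),\quad u_w=\theta b_w+O(\varepsilon),\quad D_vu_w=\theta b_w\mathbf 1_{v=w}+O(\varepsilon). \tag{11}$$
These three estimates also hold off $S$, with $\theta=0$.

On $S$, at most $4\sigma^2n/t_0^2$ coordinates lie below $t_0/2$. So at least half of the sets $I$ avoid them, and $h\ge\Delta\ge cn$ for some $c>0$ independent of $\varepsilon$ and $n$. Since $U=O(\sigma^2n)$, we get
$$c\varepsilon n/2\le H\le\varepsilon h .$$

**Proof of (a).** By (11), $1-G_w=O(|d_w|+\varepsilon)$. Hence $b_0(G_0-1)=\sum_wb_wH_w-H=O(\varepsilon n)$. So $G_0=1+O(\varepsilon)$, and the left side of (9) is $O(\varepsilon^2n)$. This proves (9). Condition (10) follows from Lemma 10(a), the bound on $\nabla^2U$, and $G_w\ge e^{-\Theta}/2$.

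By (11), $(1+u_w)(k+u_w)-D_wu_w\ge k-O(\varepsilon)$, which proves (2). Existence and compactness follow as in Theorem 2.

For domination, (11) gives $D_wG_w\ge\varepsilon\mu_w-O(\sigma)$. Therefore
$$\tau_w\ge\varepsilon\mu_w-O(\varepsilon^2+\varepsilon|d_w|).$$
The right side is $O(\varepsilon)$, and $z_w=O(\sigma^2)$. By Lemma 5(a), Lemma 5(c) and Lemma 10(b), as $\varepsilon\to0$,
$$k\sum_wb_w\Psi(z_w,\tau_w)\ge k\varepsilon h+\tfrac34c\varepsilon n-o(\varepsilon)\,n>kH .$$
Lemma 5 now gives (a).

**Proof of (b).** By (11), the function $R_w=\log b_w-\log g(u_w)$ is defined on all of $Q$, and
$$D_vR_w=\mathbf 1_{v=w}\Big(1-\frac{\theta b_w}{(1+\theta b_w)(k+\theta b_w)}\Big)+O(\varepsilon).$$
The fraction is at most $1/4$. So $(D_w-D_v)R_w\ge1/2$ for $v\ne w$.

Let $b$ be an equilibrium, so that $R_w(b)=\log\beta_w$. Since $G$ is symmetric, exchanging $b_v$ and $b_w$ turns the value of $R_w$ into $\log\beta_v$. Integrate along the segment that joins these two points in logarithmic coordinates. This gives
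$$|b_w-b_v|\le|\log(b_w/b_v)|\le2|\log(\beta_w/\beta_v)|\le2r\iota .$$
With $\iota=\sqrt\nu/(2r)$, we get $V\le\nu n$. Also $b_w=\beta_wg(u_w)\ge2t_0$ for every $w$. Hence $\theta(b)=\Theta$ and $1+u_w\ge2\Theta t_0$. Therefore
$$\frac{p_w}{\alpha_w}=1+\frac{k-1}{1+u_w}\le1+\frac\zeta2 .$$
Finally, $G\ge(1-\varepsilon)B$. So $C(p)\le(1-\varepsilon)^{1-k}(1+\zeta/2)\,C^\circ(\alpha)\le(1+\zeta)C^\circ(\alpha)$. □

**Corollary 1.** *In Theorem 3, let $k=2$ and $b_0=n/\Lambda$. On the profiles of part (b),*
$$P(\alpha)\le(1+\zeta)\Big(\frac12+\frac A\Lambda\Big)P^\circ(\alpha).$$

*Proof.* By Lemma 4, $P^\circ(\alpha)\ge C^\circ(2\alpha)$. Moreover,
$$\frac{C^\circ(\alpha)}{C^\circ(2\alpha)}=\frac{b_0+\frac12\sum_w\beta_w}{b_0+\sum_w\beta_w}\le\frac12+\frac A\Lambda .\qquad\square$$

## 7 Discussions

- ***The Value of Price-setting Owners***: Sun et al. [18] observed numerically that price-setters can raise the requester's profit. In our model this depends on the aggregation rule. A price-taker costs $k\alpha x^k$. Under IVW, a price-setter with the same preference always costs more (Lemma 4). On the profiles of Theorem 3(b), with $1+\zeta<k$, it costs less.
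- ***Regularity and Selection***: Theorem 1 concerns regular rules, judged by their worst pure equilibrium. We do not know the threshold for rules with kinked demand, for mixed equilibria, or when the requester may select the equilibrium.
- ***The Lower Bound on Preferences***: The threshold is the same for every positive lower bound, but the dominating rules depend on that bound. We leave open whether domination is possible when none is known.
- ***Constants and Commitment***: The values of $n_0$ and $1/\iota$ in Theorem 3 are enormous, so it is not a practical design. The gains also require commitment, since the requester would prefer IVW once prices are posted.

## 8 Conclusion

We treated the aggregation rule of a DPFL marketplace as a strategic choice of the model requester. With a fixed quality target, uncapped budgets, and a known lower bound on preferences, IVW is undominated among regular rules exactly when there are fewer than $4k+1$ price-setters. For quadratic costs and tariffs, nine price-setters suffice for a noisier average to be cheaper on every preference profile.

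## References

[1] T. Börgers, J. Li, and K. Wang. 2024. Undominated mechanisms. Working paper.

[2] L. D. Brown. 1971. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42.

[3] M. Bun and T. Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *Theory of Cryptography Conference*.

[4] D. Condorelli and B. Szentes. 2020. Information design in the holdup problem. *Journal of Political Economy* 128.

[5] M. G. Crandall, H. Ishii, and P.-L. Lions. 1992. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the AMS* 27.

[6] A. Fallah, A. Makhdoumi, A. Malekian, and A. Ozdaglar. 2024. Optimal and differentially private data acquisition: Central and local mechanisms. *Operations Research* 72.

[7] P. Garimidi, M. Neuder, and T. Roughgarden. 2026. Beyond winner-take-all procurement auctions. arXiv:2603.27779.

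[8] N. Gast, S. Ioannidis, P. Loiseau, and B. Roussillon. 2020. Linear regression from strategic data sources. *ACM Transactions on Economics and Computation* 8.

[9] D. Gilbarg and N. S. Trudinger. 2001. *Elliptic Partial Differential Equations of Second Order*. Springer.

[10] S. Ioannidis and P. Loiseau. 2013. Linear regression as a non-cooperative game. In *Web and Internet Economics*.

[11] M. O. Jackson and H. F. Sonnenschein. 2007. Overcoming incentive constraints by linking decisions. *Econometrica* 75.

[12] M. Kou, X. Xia, Z. Wang, I. Khalil, R. Luo, J. Zhou, and M. Xue. 2026. WinFLoRA: Incentivizing client-adaptive aggregation in federated LoRA under privacy heterogeneity. arXiv:2602.01126.

[13] W. Kulpa. 1997. The Poincaré–Miranda theorem. *American Mathematical Monthly* 104.

[14] N. Li, L. Chen, and M. A. Dahleh. 2015. Demand response using linear supply function bidding. *IEEE Transactions on Smart Grid* 6.

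[15] R. W. Shephard. 1953. *Cost and Production Functions*. Princeton University Press.

[16] C. Stein. 1956. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Third Berkeley Symposium on Mathematical Statistics and Probability*.

[17] C. Stein. 1981. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

[18] P. Sun, L. Wu, Z. Wang, J. Liu, J. Luo, and W. Jin. 2024. A profit-maximizing data marketplace with differentially private federated learning under price competition. *Proc. ACM Manag. Data* 2, 4, Article 191.

[19] R. Xu, Y.-J. A. Zhang, and J. Huang. 2026. JSAM: Privacy straggler-resilient joint client selection and incentive mechanism design in differentially private federated learning. arXiv:2602.21844.
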